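# The Effective Sample Size for Granger Causality in a Persistent Latent Gaussian Autoregression with White-Noise Causes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Han and Park (2020) show that Granger causality in a sparse, uniformly contractive Gaussian VAR can be tested at the root-$n$ rate when every series is observed through an unknown increasing transformation. We show that this rate does not extend to all stable processes. We find the exact rate when one AR($p$) series, with $p$ fixed, is driven by $d$ independent white-noise candidates, and its characteristic roots have modulus at most $1-\delta$ with $\delta\ge(\log n)/n$. The effective sample size is $n_*=n/\ell_*$, where $\ell_*$ is the first horizon $\ell$ at which the standard deviation of the $\ell$-step prediction error reaches $1/(n\ell)$. No test detects a standardized effect of smaller order than $n_*^{-1/2}$ uniformly over the transformations. A rank test that knows the autoregressive polynomial attains this rate. Without knowing the polynomial, one can recover the set of causes once their effects exceed a multiple of $\sqrt{\log(nd)/n_*}$. This is optimal when $d$ is at least a power of $n$ and $\log d\le n_*$. For $p=2$ the worst-case testing rate is $\max\{n^{-1/2},n^{-7/10}\delta^{-3/10}\}$. It deteriorates to $n^{-2/5}$, up to a logarithm, while the latent data give $n^{-1/2}$ throughout.

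**Keywords:** Minimax lower bound; Gaussian copula process; Near unit root; Ranks; Hyperplane arrangement.

**JEL Codes:** C12, C14, C32

## 1 Introduction

Fan, Han and Park (2020), henceforth FHP, study a Gaussian vector autoregression (VAR) whose coordinates are observed after unknown increasing transformations. Under sparsity and norm conditions, they use Kendall's tau to test Granger non-causality at the rate $n^{-1/2}$ and to recover the causal links at the rate $\sqrt{\log d/n}$. They assume that the innovation variances stay away from zero and that the spectral norms of the transition matrices sum to at most a constant below one. These conditions exclude highly persistent series such as price levels.

When the VAR itself is observed, standard causality tests remain available at any finite order of integration (Toda and Yamamoto, 1995; see Hecq et al., 2023, for high dimensions). One might therefore expect that stability is all that the latent model needs. This paper shows that it is not, and determines how much persistence can be allowed in the following family.

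Fix $p\ge1$ and a real polynomial $\phi(z)=\prod_{i=1}^p(1-z_iz)$ with $|z_i|<1$. With $B$ the lag operator, let

$$\phi(B)Y_t=\sigma\varepsilon_t,\qquad \varepsilon_t=\theta^\top W_{t-1}+\sqrt{1-\|\theta\|^2}\,e_t. \tag{1.1}$$

Here $W_t\in\mathbb R^d$ and $e_t$ are independent standard Gaussian white noises, and $\sigma$ makes $\operatorname{Var}(Y_t)=1$. Then $(Y_t,W_t)$ is a stable Gaussian VAR($p$) with unit variances. Each coordinate is observed through an unknown increasing function.

We attach to each $\phi$ an explicit effective sample size $n_*\le n$. For roots of modulus at most $1-(\log n)/n$, we prove that $n_*$ replaces $n$ in the lower bounds, and we construct rank procedures that match these bounds. Over all $\phi$ with roots of modulus at most $1-\delta$, the root-$n$ rate survives exactly when $\delta\gtrsim n^{-2/(2p-1)}$. There is thus no loss of rate for $p=1$, and a polynomial loss can occur for every $p\ge2$.

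The heuristic is simple. A stretch of $\ell$ periods takes part in about $n\ell$ comparisons $Y_t\gtrless Y_s$. Its own innovations move the path by about $\eta(\ell)$, the standard deviation of the $\ell$-step prediction error. They therefore overturn about $n\ell\eta(\ell)$ comparisons. The ranks begin to record these innovations only when that number reaches one.

The lower bound combines this count with the Gaussian strong data processing inequality, which Hadar et al. (2019) used for correlations under communication constraints. We pass from rank procedures to arbitrary ones by a Ramsey argument in the style of Moran et al. (1985) and Gravin et al. (2023). The upper bound is harder, because we must show that the ranks predict the innovations. We show that otherwise the observed comparisons would have too short a description. This step uses the contraction theorem of Caffarelli (2000) and the geometry of projections onto cones (Meyer and Woodroofe, 2000; Amelunxen et al., 2014).

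Earlier work mostly finds that ranks lose little. Bickel and Ritov (1997), Hoff et al. (2014) and Hoff and Basu (2026) establish efficiency results for ranks of independent data. The last of these also writes the rank score as a conditional mean over a convex set, as we do. Chen et al. (2009) obtain root-$n$ efficient estimators for fixed copula Markov models. Liu et al. (2012) obtain Gaussian rates for high-dimensional copula graphs, and Düker et al. (2024) treat latent VARs with count observations. The closest negative result we know is that of Singh and Póczos (2017): ranks of independent pairs cannot estimate mutual information uniformly as the correlation tends to one. Ranks of integrated series appear in Granger and Hallman (1991), and rounding of diffusions, a related coarsening, in Delattre and Jacod (1997). We know of no earlier result showing that unknown marginals make Granger causality tests polynomially slower in a Gaussian autoregression.

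Section 2 defines $n_*$ and states the lower bounds. Section 3 gives the matching procedures, and Section 4 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the $j$th unit vector, and $\Phi$ for the standard normal distribution function. Entropy and mutual information, in nats, are $H$ and $I$. Positive constants $c,C$ may change from line to line and depend only on $p$ unless stated otherwise.

## 2 The Effective Sample Size and Lower Bounds

### 2.1 The Model and Granger Causality

**Assumption M (Latent Process).** (i) $Y_t$ is the stationary solution of (1.1), where $\|\theta\|<1$ and the $W_t\sim N(0,\mathbf I_d)$ and $e_t\sim N(0,1)$ are all independent. (ii) $\max_i|z_i|\le1-\delta$ for some $\delta\in[(\log n)/n,1]$.

**Assumption S (Sample Information).** The data are $f_0(Y_t),f_1(W_{t,1}),\dots,f_d(W_{t,d})$ for $t=1,\dots,n$, where $f=(f_0,\dots,f_d)$ consists of unknown strictly increasing functions.

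The order $p$ is fixed, while $d$, $\phi$, $\theta$ and $f$ may vary with $n$. The $j$th candidate Granger causes $Y$ if and only if $\theta_j\ne0$. Let $\mathcal S=\{j:\theta_j\neq0\}$.

The $\varepsilon_t$ are i.i.d. $N(0,1)$, so the law of $Y$ does not depend on $\theta$. The parameter $\theta_j$ is the correlation between $W_{t-1,j}$ and $\varepsilon_t$. If $\phi$ and the latent data were available, so would be $\varepsilon_t$ for $t>p$. Sample correlations would then give the rates $n^{-1/2}$ and $\sqrt{\log d/n}$ for every stable $\phi$.

### 2.2 The Effective Sample Size

Write $\psi(z)=1/\phi(z)=\sum_{j\ge0}\psi_jz^j$, so that $\sigma^{-2}=\sum_j\psi_j^2$. Define

$$\eta(\ell)^2=\sigma^2\sum_{j<\ell}\psi_j^2,\qquad \ell_*=\min\{\ell\ge1:\ n\ell\,\eta(\ell)\ge1\},\qquad n_*=n/\ell_*.$$

Define also

$$\underline n=\min\big\{n,\ n^{(2p+3)/(2p+1)}\,\delta^{(2p-1)/(2p+1)}\big\}.$$

**Proposition 2.1.** Suppose Assumption M holds.

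(i) $n_*\ge c\,\underline n\ge c\,n^{\min\{1,\,4/(2p+1)\}}$.

(ii) If $\phi(z)=\{1-(1-\delta)z\}^p$, then $n_*\le C\underline n$.

(iii) Along any sequence of models, $n_*\asymp n$ if and only if $n\sigma$ is bounded away from zero. If $\phi(z)=1-\sum_ia_iz^i$ with $\sum_i|a_i|\le1-1/n$, then $n_*=n$.

The repeated root is therefore least favorable. Part (iii) shows that the norm condition of FHP prevents any loss even when its margin shrinks, whereas stability alone does not.

### 2.3 Lower Bounds

**Theorem 2.1.** Suppose Assumptions M and S hold, $n\ge n_0(p)$, and $0<\vartheta^2\le1/2$.

(i) For every test $\mathbb T$ and every $j$,
$$\inf_f\big\{\mathbb P_{\vartheta\mathbf e_j,f}(\mathbb T=1)-\mathbb P_{0,f}(\mathbb T=1)\big\}\le C|\vartheta|\sqrt{n_*}.$$

(ii) If $d\ge2$, then for every estimator $\widehat{\mathcal S}$,
$$\sup_f\max_j\ \mathbb P_{\vartheta\mathbf e_j,f}\big(\widehat{\mathcal S}\ne\{j\}\big)\ge1-\frac{C\vartheta^2n_*+\log2}{\log d}.$$

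Both bounds hold even if $\phi$ is known and $f_1,\dots,f_d$ are the identity. For rank procedures, including those of FHP, they hold at every $f$.

**Remark 2.2 (Exact double unit root).** Let $(1-B)^2Y_t=\varepsilon_t$ with $Y_{-1}=Y_0=0$. Then Theorem 2.1 holds with $n^{4/5}(\log n)^{2/5}$ in place of $n_*$. So no test that is valid for all $f$ has root-$n$ power for this I(2) series.

**Remark 2.3 (Assumption M(ii)).** The restriction on $\delta$ is needed, up to the logarithm. If $\phi(z)=\{1-(1-\delta)z\}^2$ and $n\delta\to0$, the sample path is monotone with probability tending to one. The infimum in Theorem 2.1(i) is then at most $o(1)$, however large the effect.

## 3 Inference on Granger Causality

### 3.1 A Rank Statistic

Let $R$ be the vector of ranks of $Y_1,\dots,Y_n$, which is observable. Write $\varepsilon=(\varepsilon_2,\dots,\varepsilon_n)$ and $w_j=(W_{1,j},\dots,W_{n-1,j})$. For a working polynomial $\phi$, proceed as follows.

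**Step 1.** Compute $\mathbb E[\varepsilon\mid R]$ under $\phi$. It does not depend on $\theta$. Subtract the average of its entries and call the result $\mu$. Set $u_\phi=\mu/\|\mu\|$. If $\mu=0$, use any fixed unit vector whose entries sum to zero.

**Step 2.** Draw $n-1$ fresh standard normal variables and arrange them in the same order as the entries of $w_j$, as in Bell and Doksum (1965). Call the result $\widetilde w_j$.

**Step 3.** Set $T_j(\phi)=\langle u_\phi,\widetilde w_j\rangle$.

The next proposition is the main technical result.

**Proposition 3.1.** For each $\beta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $(p,\beta)$, with the following property. Under Assumption M, for $n\ge n_0$ and the true $\phi$,
$$\mathbb P\big(\langle u_\phi,\varepsilon\rangle\ge c\sqrt{n_*}\big)\ge1-\beta.$$

### 3.2 A Test for Granger Non-Causality

**Theorem 3.1.** Suppose Assumptions M and S hold, and let $\alpha,\beta\in(0,1)$. Reject $\theta_j=0$ when $|T_j(\phi)|>\Phi^{-1}(1-\alpha/2)$. This test has size exactly $\alpha$ for every working polynomial. If the working polynomial is the true one, $n\ge n_0$ and $|\theta_j|\ge C/\sqrt{n_*}$, then its power is at least $1-\beta$. Here $C$ and $n_0$ depend only on $(p,\alpha,\beta)$.

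### 3.3 Recovery of the Causes with Unknown Dynamics

Consider all polynomials allowed by Assumption M(ii) with $\delta=(\log n)/n$. Let $\mathcal N$ be a subset of them that is an $n^{-2p-3}$-net for the supremum norm on the unit circle. Their $p$ coefficients are bounded, so we can take $|\mathcal N|\le n^C$. Set

$$\widehat{\mathcal S}=\Big\{j:\max_{\phi'\in\mathcal N}|T_j(\phi')|>\lambda\Big\},\qquad\lambda=\sqrt{2\log(nd|\mathcal N|)}.$$

This rule uses neither $\phi$ nor $\delta$.

**Theorem 3.2.** Suppose Assumptions M and S hold, and let $\beta\in(0,1)$. If $n\ge n_0$ and $\min_{j\in\mathcal S}|\theta_j|\ge C\sqrt{\log(nd)/n_*}$, then $\mathbb P(\widehat{\mathcal S}=\mathcal S)\ge1-\beta$. Here $C$ and $n_0$ depend only on $(p,\beta)$.

### 3.4 Minimax Rates

Proposition 2.1 and the three theorems give the following worst-case rates.

**Corollary 3.1.** Fix error probabilities with $\alpha+\beta<1$, and let $n$ be large. Take the worst case over $f$ and over all $\phi$ satisfying Assumption M(ii) for a given $\delta$.

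(i) If $\phi$ is known, the minimax separation for testing $\theta_j=0$ is of order $\underline n^{-1/2}$. If $\phi$ is unknown, it is larger by at most a factor of order $\sqrt{\log n}$.

(ii) Suppose $d\ge n^a$ for a fixed $a>0$, and $\log d\le\underline n$. Whether or not $\phi$ is known, the minimax signal strength for recovering $\mathcal S$ is of order $\sqrt{\log d/\underline n}$.

For the second claim in (i), apply Theorem 3.2 to the $j$th candidate alone, absorbing the others into $e_t$. Table 1 displays the case $p=2$.

*Table 1: Testing rates for the known polynomial $\phi(z)=\{1-(1-\delta)z\}^2$.*

| Distance from the unit root | $f$ known | $f$ unknown |
|---|---|---|
| $\delta\ge n^{-2/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(\log n)/n\le\delta\le n^{-2/3}$ | $n^{-1/2}$ | $n^{-7/10}\delta^{-3/10}$ |
| $n\delta\to0$ | $n^{-1/2}$ | no power |

## 4 Concluding Remarks

In model (1.1) under Assumption M, the lower bound that FHP place on the innovation variance can be relaxed from a constant to $\sigma^2\gtrsim n^{-2}$ without losing the root-$n$ rate, and no further. Below that level the rate is governed by the growth of the multi-step prediction error.

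The lower bounds apply to every larger class of latent VARs. The upper bounds use white-noise causes and the absence of feedback, and we do not claim them beyond that setting. They concern our statistic rather than Kendall's tau, and we have not studied its computation. Finally, the transformation that defeats a given non-rank procedure is very irregular. Known smoothness of $f_0$ could allow faster rates.

## A Proofs

### A.1 Proofs in Section 2

#### A.1.1 Notation

The *state* at time $t$ is $(Y_t,\dots,Y_{t-p+1})$. The states form a Markov chain. Let $\zeta$ be the standardized state at time 1, and put $\xi=(\zeta,\varepsilon_2,\dots,\varepsilon_n)$. Then $\xi$ is standard Gaussian in $\mathbb R^\nu$ with $\nu=n+p-1$, and $Y_1,\dots,Y_n$ are linear in $\xi$. Write $D_{ts}=Y_t-Y_s=\langle a_{ts},\xi\rangle$. For each $j$,

$$w_j=\theta_j\varepsilon+\sqrt{1-\theta_j^2}\,g_j, \tag{A.1}$$

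where $g_j$ is standard Gaussian and independent of $(Y,\varepsilon)$.

For $1\le\ell\le n$, the *$\ell$-knots* are the times $1,1+\ell,1+2\ell,\dots$ up to $n$. Let $P_\ell$ be the orthogonal projection such that $P_\ell\xi$ generates the same σ-field as the states at the $\ell$-knots. Every $t\le n$ is fewer than $\ell$ steps after a knot, so

$$\operatorname{rank}P_\ell\le2pn/\ell,\qquad \operatorname{Var}(Y_t\mid P_\ell\xi)\le\eta(\ell)^2. \tag{A.2}$$

#### A.1.2 Proof of Proposition 2.1

Put $\ell_0=n/\underline n=\max\{1,(n\delta^{p-1/2})^{-2/(2p+1)}\}$.

(i) Lemma A.1 with $L=\infty$ gives $\eta(\ell)\ge c\min\{1,\delta\ell\}^{p-1/2}$. Hence $n\ell\eta(\ell)\ge1$ at $\ell=\lceil C\ell_0\rceil$. The second inequality follows from $\delta\ge1/n$.

(ii) Here $\psi_j=\binom{j+p-1}{p-1}(1-\delta)^j\le(j+1)^{p-1}$. Summing $\psi_j^2$ over $j\le1/\delta$ gives $\sigma\le C\delta^{p-1/2}$. Thus $\eta(\ell)\le C(\delta\ell)^{p-1/2}$, which forces $\ell_*\ge c\ell_0$.

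(iii) Lemma A.1 gives $\sigma\le\eta(\ell)\le C\ell^p\sigma$, which proves the first claim. Under the norm condition, $|\phi|\ge1/n$ on the unit circle. Parseval's identity then gives $\sigma\ge1/n$, so $\ell_*=1$. □

#### A.1.3 Proof of Theorem 2.1

We first show that, whenever $\theta_j^2\le1/2$,

$$I(R;w_j)\le C\theta_j^2n_*. \tag{A.3}$$

We may take $\delta=(\log n)/n$, since lowering $\delta$ preserves Assumption M and does not change $n_*$.

**Step 1.** Append $p$ coordinates to $w_j$ to obtain $\bar w=\theta_j\xi+(1-\theta_j^2)^{1/2}\bar g$, with $\bar g$ standard Gaussian and independent of $\xi$. For an orthogonal projection $P$ of rank $k$,

$$I(R;w_j)\le I(P\xi;\bar w)+I(R;\bar w\mid P\xi).$$

The first term equals $-\frac k2\log(1-\theta_j^2)\le k\theta_j^2$.

For the second term we use the Gaussian strong data processing inequality (see Hadar et al., 2019). It states that if $x,x'$ are jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I$, and $U$ is a function of $x$, then $I(U;x')\le\rho^2I(U;x)$. Given $P\xi$, the vector $P\bar w$ is independent of $(P^\perp\xi,P^\perp\bar w)$, and the inequality applies to this pair. Therefore

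$$I(R;w_j)\le\theta_j^2\{k+H(R\mid P\xi)\}. \tag{A.4}$$

**Step 2.** Let $\rho_{ts}=\operatorname{sd}(D_{ts}\mid P\xi)/\operatorname{sd}(D_{ts})$. Let $h$ be the binary entropy function and $G\sim N(0,1)$. Then

$$H(\operatorname{sign}D_{ts}\mid P\xi)=\mathbb E\,h\Big(\Phi\Big(G\sqrt{1-\rho_{ts}^2}\big/\rho_{ts}\Big)\Big)\le C\rho_{ts}.$$

The inequality holds because $h\circ\Phi$ is bounded and integrable on $\mathbb R$. These signs determine $R$, so

$$H(R\mid P\xi)\le C\sum_{s<t}\rho_{ts}. \tag{A.5}$$

**Step 3.** If $\ell_*=1$, take $P=\mathbf I$ in (A.4). Otherwise take $P=P_\ell$ with $\ell=\ell_*-1$, so that $n\ell\eta(\ell)<1$. By (A.2) and Lemma A.2(ii),

$$\sum_{s<t}\rho_{ts}\le Cn\eta(\ell)\sum_{i=1}^n\Big(1+\frac1{\delta i}\Big)\le Cn^2\eta(\ell)\le\frac{Cn}{\ell}.$$

Since $\ell\ge\ell_*/2$, this proves (A.3).

**Step 4.** Consider the laws of $(R,W_1,\dots,W_n)$ under $\theta=\vartheta\mathbf e_j$ and under $\theta=0$. The marginal laws of $R$ and of $W$ are the same under both. Under the first, only $w_j$ is dependent with $R$. The Kullback–Leibler divergence is therefore $I(R;w_j)\le C\vartheta^2n_*$.

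Pinsker's inequality gives (i), and Fano's inequality gives (ii), for all procedures based on $(R,W)$. Lemma A.3 extends both bounds to arbitrary procedures. □

#### A.1.4 Proofs of Remarks 2.2 and 2.3

In Remark 2.2, take $\xi=(\varepsilon_1,\dots,\varepsilon_n)$, so that $Y_t=\sum_{i\le t}(t-i+1)\varepsilon_i$. For $s<t$, the coefficient of $\varepsilon_i$ in $D_{ts}$ is $\min\{t-s,t-i+1\}$. Hence $\operatorname{sd}(D_{ts})\ge c(t-s)\sqrt t$. Given the states at every $\ell$th time, its standard deviation is at most $2\ell^{3/2}$. By (A.4) and (A.5),

$$I(R;w_j)\le C\theta_j^2\big(n/\ell+\ell^{3/2}\sqrt n\log n\big).$$

Take $\ell\asymp(\sqrt n/\log n)^{2/5}$ and repeat Step 4.

In Remark 2.3, write $V_t=Y_t-Y_{t-1}$. The model reads

$$V_t-V_{t-1}=\sigma\varepsilon_t-2\delta V_{t-1}-\delta^2Y_{t-2}.$$

We have $\sigma\le C\delta^{3/2}$, as in Section A.1.2, and $\operatorname{sd}(V_1)\ge c\delta$ by Lemma A.2(ii). Summing over $t$ gives

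$$\max_{1\le t\le n}|V_t-V_1|=O_{\mathbb P}\big(\delta^{3/2}\sqrt n+n\delta\operatorname{sd}(V_1)+n\delta^2\big)=o_{\mathbb P}(\operatorname{sd}(V_1)).$$

With probability tending to one, $R$ is therefore determined by the sign of $V_1$. That sign is independent of $W_1,\dots,W_n$ under every $\theta$. Now apply Lemma A.3. □

#### A.1.5 Technical Lemmas Used in Section 2

The first two lemmas hold for any $\delta\in(0,1]$ with $\max_i|z_i|\le1-\delta$.

**Lemma A.1.** For $1\le\ell\le L\le\infty$, with $\eta(\infty)=1$,
$$\eta(L)\le C\big(1+\min\{L,1/\delta\}/\ell\big)^{p-1/2}\eta(\ell).$$

*Proof.* Let $h=\lceil\ell/p\rceil$ and $\chi(z)=\prod_i(1-z_i^hz^h)$. Then $N=\chi\psi$ is a polynomial of degree at most $p(h-1)<\ell$. Its coefficients involve only $\psi_0,\dots,\psi_{\ell-1}$, so their Euclidean norm is at most $2^p\eta(\ell)/\sigma$.

Next, $1/\chi(z)=\sum_ic_iz^{ih}$ with $|c_i|\le(i+1)^{p-1}e^{-\delta ih}$. Each power of $z$ occurs in at most $p$ terms of $\psi=\sum_ic_iz^{ih}N$. Thus

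$$\eta(L)^2\le p\,4^p\eta(\ell)^2\sum_{0\le i<L/h}(i+1)^{2p-2}e^{-2\delta ih}.$$

The sum is at most $C(1+\min\{L,1/\delta\}/h)^{2p-1}$. □

**Lemma A.2.** Let $\gamma$ be the autocovariance function of $Y$.

(i) $|\gamma(h)|\le2p/(\delta|h|)$ for $h\ne0$.

(ii) $\operatorname{sd}(D_{ts})\ge c\min\{1,\delta|t-s|\}$.

(iii) Suppose $\min\{t,t'\}-\max\{s,s'\}\ge1/\delta$, and put $\varrho=\max\{|t-t'|,|s-s'|\}$. Then $\operatorname{sd}(D_{t's'}\mid D_{ts})\ge c\min\{1,\delta\varrho\}$.

*Proof.* Since $|1-z_ie^{\mathrm i\omega}|\ge\delta$, the spectral density $\Gamma$ satisfies

$$\Gamma(\omega')\le(1+|\omega-\omega'|/\delta)^{2p}\,\Gamma(\omega).$$

Hence $|\Gamma'|\le2p\Gamma/\delta$, and integration by parts gives (i).

Let $K$ be the probability density proportional to $\{\sin(x/(2p+2))/x\}^{2p+2}$. It has a finite moment of order $2p$. Its characteristic function $\widehat K$ vanishes outside $(-1,1)$ and satisfies $0\le\widehat K(x)\le1-c\min\{1,x^2\}$. Put $\widetilde\Gamma(\omega)=\int\Gamma(\omega-\delta x)K(x)\,dx$. The display gives $\widetilde\Gamma\le C\Gamma$.

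It therefore suffices to bound variances from below for a process $\widetilde Y$ with spectral density $\widetilde\Gamma$. Its autocovariance is $\widetilde\gamma(h)=\gamma(h)\widehat K(\delta h)$. For every real $a$,

$$\operatorname{Var}(\widetilde Y_{t'}-a\widetilde Y_t)\ge1-\widetilde\gamma(t-t')^2\ge c\min\{1,\delta|t-t'|\}^2.$$

This gives (ii). It also gives (iii), because $(\widetilde Y_t,\widetilde Y_{t'})$ and $(\widetilde Y_s,\widetilde Y_{s'})$ are uncorrelated. □

**Lemma A.3.** Let $(Y_t,W_t)_{t\le n}$ have a Lebesgue density under each $\theta$ in a finite set $\Theta$. Let $\mathsf D$ be a possibly randomized procedure with finitely many outcomes, applied to $(f_0(Y_t),W_t)_{t\le n}$. For every $\tau>0$ there are a strictly increasing $f_0$ and a randomized procedure based on $(R,W)$ whose outcome probabilities are within $4\tau$ of those of $\mathsf D$, for all $\theta\in\Theta$.

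*Proof.* For an integer $G\ge n$, write $G\Phi(Y_t)=J_t+U_t$ with $J_t\in\{0,\dots,G-1\}$ and $U_t\in[0,1)$. Let $U'$ be uniform on $[0,1)^n$ and independent of everything else. Averages of a density over shrinking grid cubes converge to it in $L^1$. So we can fix $G$ such that, for all $\theta\in\Theta$, the laws of $(J,U,W)$ and $(J,U',W)$ are within $\tau$ in total variation, and the $J_t$ are distinct with probability at least $1-\tau$.

For a set of integers $E=\{x_1<\dots<x_n\}$, let $\mathsf D_E$ apply $\mathsf D$ to $(x_{R_t}+U'_t,W_t)_{t\le n}$. This procedure is based on $(R,W)$. Color $E$ by the finite array of numbers $\mathbb P_\theta(\mathsf D_E=o,\,J=\mathbf j)$, indexed by $\theta$, the outcome $o$ and $\mathbf j$, each rounded down to a multiple of $\tau G^{-n}$. By Ramsey's theorem there are integers $N_0<\dots<N_{G-1}$ all of whose $n$-subsets have the same color. Fix one such subset $E_0$.

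Define $f_0(y)=N_{\lfloor G\Phi(y)\rfloor}+G\Phi(y)-\lfloor G\Phi(y)\rfloor$, which is strictly increasing. Suppose $J=\mathbf j$ has distinct entries and $U$ is replaced by $U'$. Then $\mathsf D$ coincides with $\mathsf D_E$ for $E=\{N_{j_1},\dots,N_{j_n}\}$. Replace each such $E$ by $E_0$ and sum over $\mathbf j$. The total error is at most $4\tau$. □

### A.2 Proofs in Section 3

#### A.2.1 Proof of Proposition 3.1

Again take $\delta=(\log n)/n$. Put

$$\ell=(p+1)\ell_*,\qquad\eta=\eta(\ell),\qquad b=n/\ell,\qquad m=\mathbb E[\xi\mid R].$$

By Proposition 2.1(i), $b\to\infty$. All asymptotic statements are uniform in $\phi$. Steps 1–4 show that the comparisons have many unpredictable outcomes. Step 5 shows that this is incompatible with a small $\|m\|$.

**Step 1 (Good times).** A *block* is an interval $(\tau,\tau+\ell]$ between consecutive $\ell$-knots. Let $\mathcal G=\sigma(P_\ell\xi)$. By the Markov property, the blocks are independent given $\mathcal G$, and the law of each depends only on the states at its two ends. Call $t$ *good* if $\operatorname{Var}(Y_t\mid\mathcal G)\ge c\eta^2$. We claim that, for small $c$, each block has at least $\ell_*/2$ good times.

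Take an integer $i\in[\ell_*/2,\ell_*]$, and consider the $p+1$ times $\tau+i+a\ell_*$ for $a=0,\dots,p$. Let $\Sigma$ be the covariance matrix of $Y$ at these times, given the state at $\tau$. Successive conditioning and Lemma A.1 give

$$\det\Sigma\ge\eta(i)^2\eta(\ell_*)^{2p}\ge c\eta^{2p+2}.$$

Also $\operatorname{tr}\Sigma\le(p+1)\eta^2$. Hence $\Sigma\succeq c\eta^2\mathbf I$.

Conditioning on the state at $\tau+\ell$ subtracts a matrix of rank at most $p$. The result still has an eigenvalue of at least $c\eta^2$, so one of the $p+1$ times is good. Different values of $i$ give disjoint sets of times, which proves the claim.

**Step 2 (Near ties).** Let $\mathcal Q$ consist of the pairs $(t,s)$ such that $1\le s\le n/3$ and $t$ is a good time in a block contained in $(2n/3,n]$. Then $|\mathcal Q|\asymp n^2$. Retain each pair independently with probability $q=1/(n\ell\eta)\le1$. This thinning is only a device of the proof. Note that $q\eta n^2=b$.

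A *near tie* is a retained pair with $|D_{ts}|\le\eta$. Let $M$ be the number of near ties, and $M_i$ the number with $t$ in block $i$. For large $n$, Lemma A.2(i) gives $\operatorname{Var}D_{ts}\in[1,3]$. Since $\eta\le1$, it follows that $\mathbb EM\asymp b$.

For two distinct pairs, Lemma A.2(iii) bounds the joint density and gives

$$\mathbb P(|D_{ts}|\le\eta,\ |D_{t's'}|\le\eta)\le C\eta^2\{1+1/(\delta\varrho)\}. \tag{A.6}$$

Put $h_n=n/\sqrt{\log n}$. If both $|t-t'|\ge h_n$ and $|s-s'|\ge h_n$, then $\operatorname{Cov}(D_{ts},D_{t's'})=o(1)$ by Lemma A.2(i). The joint probability is then $1+o(1)$ times the product of the marginal probabilities. For fixed $(t,s)$, the sum of $1+1/(\delta\varrho)$ over all remaining $(t',s')$ is $O(nh_n+n/\delta)=o(n^2)$. Hence $\operatorname{Var}M=O(b)+o(b^2)$, and $M\ge c_0b$ with probability $1-o(1)$ for some $c_0=c_0(p)>0$.

Summing (A.6) over pairs with $t,t'$ in the same block gives

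$$\mathbb E\sum_iM_i^2\le Cb+Cn^2q^2\eta^2\,\ell\,(n+\delta^{-1}\log n)\le Cb.$$

So $\sum_iM_i^2\le Cb/\beta$ with probability at least $1-\beta$.

**Step 3 (Active blocks).** Let $\Lambda$ be a large fixed integer, to be chosen in Step 5. Put $L=\Lambda\ell$ and $P=P_L$. Then $P\xi$ is $\mathcal G$-measurable, and $k=\operatorname{rank}P\le2pb/\Lambda$.

For $r>1$, let $\mathcal A$ be the set of retained pairs with $|\mathbb E[D_{ts}\mid P\xi]|\le r\eta(L)$. Call a pair in $\mathcal A$ *usable* if also $|\mathbb E[Y_t\mid\mathcal G]-Y_s|\le r\eta$. Call a block *active* if it contains the time $t$ of a usable pair.

Consider the residuals $U_1=Y_t-\mathbb E[Y_t\mid\mathcal G]$ and $U_2=D_{ts}-\mathbb E[D_{ts}\mid P\xi]$. By (A.2), their standard deviations are at most $\eta$ and $2\eta(L)$. A near tie is usable if $|U_1|\le(r-1)\eta$ and $|U_2|\le(r-1)\eta(L)$. By joint normality, $\mathbb E[U_i^2\mid D_{ts}]\le2\operatorname{Var}U_i$ when $|D_{ts}|\le1$. The expected number of unusable near ties is therefore at most $10\,\mathbb EM/(r-1)^2$.

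Choose $r=r(p,\beta)$ so that there are at most $c_0b/2$ of them with probability at least $1-\beta$. By the Cauchy–Schwarz inequality, with probability at least $1-2\beta-o(1)$ the number of active blocks is at least

$$\frac{(c_0b/2)^2}{Cb/\beta}=:c_1b.$$

Neither $r$ nor $c_1$ depends on $\Lambda$.

Each pair satisfies the inequality defining $\mathcal A$ with probability at most $Cr\eta(L)$. This is trivial if $\eta(L)>1/4$, and otherwise $\mathbb E[D_{ts}\mid P\xi]$ has variance at least $3/4$. Lemma A.1 gives $\eta(L)\le C\Lambda^p\eta$. Hence, with probability at least $1-\beta$,

$$|\mathcal A|\le A:=C_1\Lambda^pb,\qquad C_1=C_1(p,\beta).$$

Also, $\|P\xi\|^2\le4pb/\Lambda$ with probability $1-o(1)$, by Chebyshev's inequality.

**Step 4 (Each sign vector is unlikely).** Let $v^*$ be the vector of signs of $D_{ts}$ over $\mathcal A$. Let $g$ be a standard Gaussian vector in $\mathbb R^\nu$, independent of everything else. Let $\mathcal F_0$ be generated by $\mathcal G$, $g$ and the thinning. The set $\mathcal A$ is $\mathcal F_0$-measurable.

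Starting from $\mathcal F_0$, reveal the blocks in time order. Whether a block is active is known before it is revealed, because $s$ precedes it. In each active block select the first usable pair. Conditionally on what has been revealed, $Y_t$ is normal with mean within $r\eta$ of $Y_s$ and variance at least $c\eta^2$. So each sign of $D_{ts}$ has conditional probability at most $e^{-c_2}$, where $c_2=c_2(p,r)>0$.

Fix an $\mathcal F_0$-measurable sign vector $v$. The running product, over active blocks, of $e^{c_2}\mathbb 1(\text{the selected sign agrees with }v)$ is a nonnegative supermartingale. Therefore

$$\mathbb P\big(v^*=v,\ \text{at least }c_1b\text{ blocks are active}\mid\mathcal F_0\big)\le e^{-c_1c_2b}. \tag{A.7}$$

**Step 5 (A small $\|m\|$ puts $v^*$ on a short list).** Identify $\mathcal A$ with the vectors $a_{ts}$, and use the notation of Lemma A.5. Set

$$x=P\xi+P^\perp g,\qquad\kappa_0=60pb/\Lambda,\qquad\mathcal L=\{\text{feasible }v:\ \kappa_v(x)\le\kappa_0\}.$$

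The list $\mathcal L$ is $\mathcal F_0$-measurable. When $|\mathcal A|\le A$, Lemma A.5(i) gives

$$\log|\mathcal L|\le2\kappa_0\log(eA/\kappa_0)=\frac{120pb}{\Lambda}\log\frac{eC_1\Lambda^{p+1}}{60p}.$$

Fix $\Lambda=\Lambda(p,\beta)$ so large that $\kappa_0\le A$ and the right side is at most $c_1c_2b/2$.

Let $\mathcal E$ be the event on which at least $c_1b$ blocks are active, $|\mathcal A|\le A$, $\|P\xi\|^2\le4pb/\Lambda$, and $\|m\|^2\le b/\Lambda$. It does not involve $g$.

The set of values of $\xi$ that produce the observed ranks is a convex cone with Gaussian barycenter $m$. This cone is contained in $\mathcal C_{v^*}$. By Lemmas A.4(i) and A.5(ii), almost surely on $\mathcal E$,

$$\mathbb E_g\,\kappa_{v^*}(x)\le6\|m\|^2+4\|P\xi\|^2+4k\le\kappa_0/2.$$

The exceptional null set in Lemma A.5(ii) is harmless, as there are only finitely many possible $(\mathcal A,v^*)$. Markov's inequality in $g$, followed by (A.7) and a union bound over $\mathcal L$, gives

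$$\tfrac12\mathbb P(\mathcal E)\le\mathbb P(\mathcal E,\ v^*\in\mathcal L)\le e^{-c_1c_2b/2}\to0.$$

Together with Step 3, this shows that $\mathbb P(\|m\|^2\le b/\Lambda)\le3\beta+o(1)$.

**Step 6 (Conclusion).** The vector $\mu$ is obtained from $m$ by projecting out a fixed subspace of dimension $p+1$. By Jensen's inequality, $\mathbb E(\|m\|^2-\|\mu\|^2)\le p+1$. Given $R$, the variable $\langle u_\phi,\varepsilon\rangle$ has mean $\|\mu\|$. By Lemma A.4(ii), its conditional variance is at most one. Hence $\langle u_\phi,\varepsilon\rangle\ge\frac12\sqrt{b/\Lambda}$ with probability at least $1-3\beta-o(1)$. Since $b=n_*/(p+1)$, replacing $\beta$ by $\beta/4$ finishes the proof. □

#### A.2.2 Proof of Theorem 3.1

If $\theta_j=0$, then $\widetilde w_j$ is standard Gaussian and independent of $R$. So $T_j(\phi)\sim N(0,1)$ for any working polynomial.

For the power, write $u=u_\phi$ and $\Delta_j=\widetilde w_j-w_j$. By (A.1),

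$$T_j(\phi)=\theta_j\langle u,\varepsilon\rangle+\sqrt{1-\theta_j^2}\,\langle u,g_j\rangle+\langle u,\Delta_j\rangle, \tag{A.8}$$

where $\langle u,g_j\rangle\sim N(0,1)$. Proposition 3.1 controls the first term, so it remains to bound the last.

The empirical measure of $n$ standard normal variables has expected squared 2-Wasserstein distance $O(\log\log n/n)$ from $N(0,1)$ (Bobkov and Ledoux, 2019, Corollary 6.14). Therefore

$$\mathbb E\|\Delta_j\|^2\le C\log\log n. \tag{A.9}$$

If $\theta_j^2n_*\ge\sqrt{\log n}$, then (A.9) makes the last term in (A.8) $o_{\mathbb P}(|\theta_j|\sqrt{n_*})$.

Suppose instead that $\theta_j^2n_*<\sqrt{\log n}$. Let $\mathbb Q$ be the law of $(R,w_j,\widetilde w_j)$ when $\theta_j=0$. Under $\mathbb Q$, the vector $\Delta_j$ is exchangeable and independent of $u$. The entries of $u$ sum to zero, so

$$\mathbb E_{\mathbb Q}\langle u,\Delta_j\rangle^2\le2\,\mathbb E\|\Delta_j\|^2/(n-1).$$

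Thus $F=\{|\langle u,\Delta_j\rangle|>1\}$ has $\mathbb Q(F)\le n^{-1/2}$ for large $n$. The divergence of the true law from $\mathbb Q$ is $I(R;w_j)$, which is at most $C\sqrt{\log n}$ by (A.3). Data processing gives

$$\mathbb P(F)\le\frac{I(R;w_j)+\log2}{\log(1/\mathbb Q(F))}\to0.$$

In both cases, (A.8) gives the stated power once the constant $C$ in the theorem is large enough. □

#### A.2.3 Proof of Theorem 3.2

For $j\notin\mathcal S$, each $T_j(\phi')$ is standard normal. So $\widehat{\mathcal S}\subset\mathcal S$ with probability at least $1-1/n$.

Let $\phi'\in\mathcal N$ be nearest to $\phi$, and let $Y'$ be the process driven by the same $\varepsilon_t$ with polynomial $\phi'$. Both polynomials have modulus at least $n^{-p}$ on the unit circle. Hence $\|\psi-\psi'\|\le n^{-3}$. This has two consequences.

First, $\eta'(\ell)\ge\eta(\ell)/2$ for all $\ell$, because $\psi_0=\psi_0'=1$. So $n_*'\ge n_*/2$.

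Second, $D_{ts}/\sigma$ has standard deviation at least one and is within $2n^{-3}$ of $D'_{ts}/\sigma'$ in $L^2$. These jointly Gaussian variables have different signs with probability $O(n^{-3})$. So $Y$ and $Y'$ have the same ranks with probability $1-O(1/n)$.

Apply Proposition 3.1 to $Y'$. With probability at least $1-\beta/2-O(1/n)$, the vector $u_{\phi'}$ computed from the data satisfies $\langle u_{\phi'},\varepsilon\rangle\ge c\sqrt{n_*}$, where $c=c(p,\beta)$.

Now use (A.8) with $u=u_{\phi'}$. With probability at least $1-1/n$, we have $|\langle u,g_j\rangle|\le\lambda$ for all $j$. Sorting is 1-Lipschitz, so $\|\Delta_j\|$ is a $\sqrt2$-Lipschitz function of independent standard normal variables. Gaussian concentration and (A.9) give $\max_j\|\Delta_j\|\le C\lambda$ with probability at least $1-1/n$. On these events,

$$|T_j(\phi')|\ge c|\theta_j|\sqrt{n_*}-C\lambda\qquad\text{for all }j.$$

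Since $\lambda\le C\sqrt{\log(nd)}$, the signal condition implies $\mathcal S\subset\widehat{\mathcal S}$. □

#### A.2.4 Technical Lemmas Used in Section 3

Throughout, $g$ is standard Gaussian in $\mathbb R^\nu$.

**Lemma A.4.** Let $\mathcal C$ be a closed convex cone with nonempty interior, and let $m_{\mathcal C}=\mathbb E[g\mid g\in\mathcal C]$.

(i) $\mathbb E\operatorname{dist}^2(g,\mathcal C)\le2\|m_{\mathcal C}\|^2$.

(ii) $\operatorname{Cov}(g\mid g\in\mathcal C)\preceq\mathbf I$.

*Proof.* Caffarelli's (2000) theorem states that the standard Gaussian law can be transported to any probability law with a log-concave density relative to it by a 1-Lipschitz gradient of a convex function. Let $T$ be this map for the law of $g$ given $g\in\mathcal C$. Then $0\preceq\nabla T\preceq\mathbf I$ almost everywhere. The Gaussian Poincaré inequality gives (ii), which is well known.

Since $\mathcal C$ is a cone, conditioning on it does not change the law of $\|g\|$. So $\mathbb E\|T(g)\|^2=\nu$. Gaussian integration by parts and the Poincaré inequality give

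$$\mathbb E\langle g,T(g)\rangle=\mathbb E\operatorname{tr}\nabla T\ge\mathbb E\operatorname{tr}\{(\nabla T)^2\}\ge\operatorname{tr}\operatorname{Cov}(T(g))=\nu-\|m_{\mathcal C}\|^2.$$

Hence $\mathbb E\|T(g)-g\|^2\le2\|m_{\mathcal C}\|^2$. As $T(g)\in\mathcal C$, this proves (i). □

For the last lemma, let $\mathcal A$ be a finite family of nonzero vectors. For $v\in\{\pm1\}^{\mathcal A}$, put

$$\mathcal C_v=\{y:\ v_a\langle a,y\rangle\ge0\text{ for all }a\in\mathcal A\}.$$

Call $v$ *feasible* if $\mathcal C_v$ has nonempty interior. Let $\Pi_vx$ be the point of $\mathcal C_v$ nearest to $x$. Call $a\in\mathcal A$ *binding* if $\langle a,\Pi_vx\rangle=0$. Let $\kappa_v(x)$ be the dimension of the span of the binding vectors.

**Lemma A.5.** (i) If $|\mathcal A|\le A$ and $0<\kappa_0\le A$, then for each $x$ at most $(eA/\kappa_0)^{2\kappa_0}$ feasible $v$ have $\kappa_v(x)\le\kappa_0$.

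(ii) Let $P$ be an orthogonal projection of rank $k$, and let $v$ be feasible. For almost every $y$ in the range of $P$,
$$\mathbb E\,\kappa_v(y+P^\perp g)\le3\,\mathbb E\operatorname{dist}^2(g,\mathcal C_v)+4\|y\|^2+4k.$$

*Proof.* Let $E$ be the span of the binding vectors. Small moves of $\Pi_vx$ within $E^\perp$ stay in $\mathcal C_v$. Hence $\Pi_vx$ is the orthogonal projection of $x$ onto $E^\perp$, and $Q(x)=x-\Pi_vx$ is its orthogonal projection onto $E$.

(i) Put $N=\sum_{i\le\kappa_0}\binom{|\mathcal A|}{i}$, so that $N\le(eA/\kappa_0)^{\kappa_0}$. There are at most $N$ choices of $E$, since it has a basis in $\mathcal A$. Given $E$, we know $\Pi_vx$. This determines the binding vectors and the signs $v_a$ of all the others. The binding vectors span a space of dimension at most $\kappa_0$, so their hyperplanes cut out at most $N$ open cells. Thus at most $N$ choices of their signs are feasible.

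(ii) The map $Q$ is Lipschitz and agrees with one of finitely many linear projections at each point. So, for almost every $x$, its derivative $\nabla Q(x)$ is the projection onto $E$. It follows that

$$\kappa_v(x)=\operatorname{tr}\nabla Q(x)\le k+\operatorname{tr}\{P^\perp\nabla Q(x)P^\perp\}.$$

By Fubini's theorem, this holds almost surely at $x=y+P^\perp g$ for almost every $y$. Integrate by parts in $P^\perp g$ and use $\langle x,Q(x)\rangle=\|Q(x)\|^2$ to obtain

$$\mathbb E\kappa_v(x)\le k+\mathbb E\|Q(x)\|^2-\mathbb E\langle y,Q(x)\rangle\le k+\tfrac32\mathbb E\|Q(x)\|^2+\tfrac12\|y\|^2.$$

Finally, $\|Q(x)\|=\operatorname{dist}(x,\mathcal C_v)\le\operatorname{dist}(g,\mathcal C_v)+\|y-Pg\|$. Therefore

$$\mathbb E\|Q(x)\|^2\le2\,\mathbb E\operatorname{dist}^2(g,\mathcal C_v)+2\|y\|^2+2k,$$

and (ii) follows. □
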